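# Minimax Rates for the Proportional Mean Residual Life Model with Bounded Lifetimes and a Small or Empty Subcohort

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case-cohort estimator of Ma, Shi and Zhou for the proportional mean residual life model needs a subcohort that is a fixed fraction $p$ of the cohort, and its variance grows like $1/p$. We determine how far this can be improved. The lifetime is assumed to be bounded, with a positive hazard and a smooth mean residual life that vanishes linearly at the endpoint. The censoring hazard is positive and bounded, and depends on the covariates in an unknown way.

For every number of sampled controls, including zero, we find the local minimax rate under a random subcohort, under end-point sampling, and under the best sequential design. The bounds match up to constants when the covariates take finitely many values or have no effect, and up to an arbitrarily small power otherwise. Near a uniform lifetime, with $n$ subjects and $\sqrt n$ controls, the three rates are $n^{-1/3}$, $n^{-3/8}$ and $n^{-5/12}$, and the first is attained without controls. If the censoring hazard instead grows like the failure hazard at the endpoint, no design beats $n^{-1/4}$ in this example.

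## 1. Introduction

The mean residual life of a survival time $T$ is the life expectancy of a subject who has reached age $t$. For a covariate $Z\in\mathbb R^d$, the proportional model of Oakes and Dasu [1] is

$$m(t\mid Z)=E(T-t\mid T>t,Z)=m(t)\exp(\beta^\top Z),\tag{1}$$

with an unspecified baseline $m$. Maguluri and Zhang [2] estimated $\beta$ mainly from uncensored data, and Oakes and Dasu [3] made information calculations for two samples. Right censoring was handled by inverse probability weighting in [4]. Chen and Cheng [5] handled it by martingale equations that need no model for the censoring time.

When covariates are expensive, the case-cohort design of Prentice [6] measures them only on the cases and on a random subcohort. For the Cox model, Borgan et al. [7] stratified the subcohort, and Nan, Emond and Wellner [8] derived information bounds. Yao, Yu and Chen [9] proposed end-point sampling, which selects the longest-followed controls. Tao, Zeng and Lin [10] studied optimal two-phase designs.

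Ma, Shi and Zhou [11] brought model (1) to case-cohort data by weighting the equations of [5]. Jin, Zeleniuch-Jacquotte and Liu [12] extended weighted estimation to other links and to nested case-control sampling. The theorem of [11] assumes that the lifetime is bounded, that follow-up reaches its endpoint, and that the sampling fraction $p=\tilde n/n$ stays away from zero. Its variance is of order $1/\tilde n$, where $\tilde n$ is the subcohort size.

We ask whether this order is necessary. Under the conditions summarized in the abstract (A1–A3 below), the answer depends on two tail indices $\alpha_0\le\alpha_1$ of the lifetime. Call $N$ the effective sample size if the minimax error is of order $N^{-1/2}$.

- Without controls, the effective sample size is $n^{2/(2+\alpha_1)}$.
- A random subcohort adds $np^{\min(1,\alpha_1)}$, with a logarithmic gain at $\alpha_1=1$.
- End-point sampling adds $np^{\alpha_1/(1+\alpha_0)}$.
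- The best sequential design adds $np^{\min\{1,\alpha_1/(2+\alpha_0)\}}$. One random sample from the late-censored subjects attains this.

These orders are exact for finitely supported covariates and at $\beta=0$. For other bounded covariates they hold up to an arbitrarily small power. They apply to $\beta$ and to the life expectancy at any fixed age.

The gain comes from the late survivors. Among subjects still at risk at distance $w$ from the endpoint, only a fraction $O(w)$ will be censored, and model (1) still holds exactly. The main difficulty is to show that earlier subjects cannot give more. For this we change $\beta$ while leaving the law of all early follow-up times and early case covariates exactly unchanged.

Several ingredients are borrowed. Estimating from a shrinking region in which selection disappears is the "identification at infinity" of Chamberlain [13] and Andrews and Schafgans [14]. The rate without controls has the form found by Hall and Welsh [15] for tail indices. Our recursion (3) is a product-limit version of the baseline estimator of [5, 11], written in the manner of Efron's redistribution to the right [16]. To our knowledge, the rates above and the construction behind the lower bounds are new.

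Section 2 defines the estimators and states the results. Section 3 evaluates the rates in the simulation models of [11], and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Estimating Equations and Theoretical Results

Let $C$ be a censoring time, independent of $T$ given $Z$, and put $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$. Write $Q$ for the law of $Z$ and $c(t\mid z)$ for the hazard of $C$. Under (1), the hazard of $T$ is

$$\lambda(t\mid z)=\frac{\theta(z)+m'(t)}{m(t)},\qquad \theta(z)=\exp(-\beta^\top z).\tag{2}$$

Conversely, let $m\in C^1[0,\tau]$ be positive on $[0,\tau)$, with $m(\tau)=0$ and $\theta+m'>0$. The survival function $S$ with hazard (2) satisfies $(mS)'=-\theta S$, so it obeys (1).

For $n$ independent subjects we observe $(\tilde T_i,\delta_i,\delta_iZ_i)$. Subjects with $\delta_i=1$ are cases and the others are controls. A *design with budget* $\tilde n$ measures $Z_i$ on at most $\tilde n$ controls. They may be chosen one at a time, using external randomization and everything seen so far. Put $p=\tilde n/n$. We compare three choices:

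- **srs:** a simple random subcohort of size $\tilde n$, as in [11];
- **end:** the $\tilde n$ controls with the largest $\tilde T_i$, or all controls if there are fewer;
- **opt:** any design with budget $\tilde n$.

The estimator of $\beta$ is built in two steps. It uses weights $\pi_i\ge0$, equal to one for cases and to zero for unmeasured controls.

First, for a set $B$ of covariate values and a trial coefficient $b$, define

$$\hat m_B(u;b)=\frac{\sum_i\pi_iI(\tilde T_i>u,Z_i\in B)\{(\tilde T_i-u)e^{-b^\top Z_i}+(1-\delta_i)\hat m_B(\tilde T_i;b)\}}{\sum_i\pi_iI(\tilde T_i>u,Z_i\in B)},\tag{3}$$

with $0/0=0$. This is computed backwards from the largest observation.

Next, choose compact convex *cells* $B_1,\dots,B_{d+1}$ such that every selection of one point from each is affinely independent. Choose also *landmarks* $t_1,\dots,t_K$. All cells estimate the same baseline at $b=\beta$, which leads to the equations

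$$L_1(b)=\dots=L_{d+1}(b),\qquad L_j(b)=\frac1K\sum_{k=1}^K\log\hat m_{B_j}(t_k;b).\tag{4}$$

Let $\hat\beta$ minimize $\max_j|L_j(b)-L_1(b)|$ over a given compact convex set $\mathcal B$. If a logarithm is undefined, let $\hat\beta$ be any point of $\mathcal B$.

The results are local to a reference law $P_*$ with components $(\beta_*,m_*,c_*,Q_*)$, on which we impose the following conditions.

**A1.** The support $\mathcal Z$ of $Q_*$ is compact and is not contained in a hyperplane. The point $\beta_*$ is interior to $\mathcal B$.

**A2.** For some $\tau<\infty$, the function $m_*\in C^2[0,\tau]$ is positive on $[0,\tau)$, with $m_*(\tau)=0$ and $\kappa=-m_*'(\tau)>0$. Also $e^{-\beta_*^\top z}+m_*'(t)>0$ on $[0,\tau]\times\mathcal Z$.

**A3.** The hazard $c_*(t\mid z)$ is continuous and positive on $[0,\tau]\times\mathcal Z$.

These imply conditions C1–C4 of [11]. The assumptions of that paper already force a finite endpoint with $m_*(\tau)=0$. Conditions A2 and A3 add smoothness, positive hazards, a nonzero slope at the endpoint and a bounded censoring hazard. Its condition C5, which bounds $p$ from below, is dropped.

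Let $\mathcal U_n$ consist of the laws that satisfy (1) on $[0,\tau)$, with conditionally independent censoring, $m\in C^1[0,\tau]$, $m(\tau)=0$, and

$$\|\beta-\beta_*\|+\sup_t|m'(t)-m_*'(t)|\le\frac1{\log n},\qquad \frac12\le\frac{dQ}{dQ_*}\le2,\qquad c\le2c_*.$$

For $D\in\{\mathrm{srs},\mathrm{end},\mathrm{opt}\}$, the local minimax risk is

$$R_D=\inf\ \sup_{P\in\mathcal U_n}E_P\|\hat\beta-\beta\|.$$

The infimum is over all estimators, and also over all designs when $D=\mathrm{opt}$.

Under $P_*$, the probability $\Pr(T>\tau-s\mid Z=z)$ is of order $s^{\alpha(z)}$, where

$$\alpha(z)=e^{-\beta_*^\top z}/\kappa-1>0.$$

Define

$$\alpha_0=\min_{z\in\mathcal Z}\alpha(z),\qquad \alpha_1=\inf\Big\{\max_j\alpha(z_j):z_1,\dots,z_{d+1}\in\mathcal Z\text{ affinely independent}\Big\}.$$

For two samples, these are the tail indices of the two groups. Put $N_0=n^{2/(2+\alpha_1)}$ and $N_D=\max(N_0,M_D)$. Here $M_D=0$ if $p=0$, and otherwise

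$$M_{\rm srs}=\begin{cases}np^{\alpha_1},&\alpha_1<1,\\ np\log(e/p),&\alpha_1=1,\\ np,&\alpha_1>1,\end{cases}\qquad M_{\rm end}=np^{\alpha_1/(1+\alpha_0)},\qquad M_{\rm opt}=np^{\min\{1,\,\alpha_1/(2+\alpha_0)\}}.$$

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on $\tilde n$, or on $P\in\mathcal U_n$.

**Theorem 1.** *Assume A1–A3. The following hold for each $D$, all large $n$ and all $0\le\tilde n\le n$.*

*(i) If $\mathcal Z$ is finite or $\beta_*=0$, then $R_D\asymp N_D^{-1/2}$.*

*(ii) In general, with $\bar p=\max(p,1/n)$ and for every fixed $\eta>0$,*

$$\bar p^{\,\eta}N_D^{-1/2}\lesssim R_D\lesssim\bar p^{\,-\eta}N_D^{-1/2}.$$

*(iii) For each fixed $t\in[0,\tau)$, parts (i) and (ii) also hold for the loss $\sup_{z\in\mathcal Z}|\hat m(t\mid z)-m(t\mid z)|$.*

The upper bounds for $\beta$ are attained by (4). The cells are small balls around points that attain, or nearly attain, the infimum defining $\alpha_1$. Say that the landmark $\tau(1-w)$ has *width* $w$. We use rule (a) when $N_0\ge M_D$, and otherwise the rule for the design at hand.

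(a) *No controls.* Take $\pi_i=\delta_i$ and one landmark of width $w_n=n^{-1/(2+\alpha_1)}$.

(b) *Random subcohort.* Give sampled controls weight $1/p$. Take $w=p$ if $\alpha_1<1$ and $w=1$ otherwise. If $\alpha_1=1$ in the setting of part (i), use instead all widths $1,1/2,1/4,\dots$ that are at least $p$.

(c) *End-point sampling.* Give measured controls weight one. Take $w$ to be a small constant multiple of $p^{1/(1+\alpha_0)}$.

(d) *Optimal design.* Take $w=p^{1/(2+\alpha_0)}$ if $\alpha_1<2+\alpha_0$ and $w=1$ otherwise. From the $J$ controls censored after the landmark, draw a simple random sample of size $k=\min(\tilde n,J)$. Give each sampled control weight $J/k$.

For comparison, the asymptotic covariance stated in [11] is $n^{-1}\{V_1+(1/p-1)V_2\}$, with $V_1$ and $V_2$ free of $p$. The matrix $V_2$ is a nonsingular transform of the covariance of

$$(1-\delta)\int_0^{\tilde T}\{Z-\mu(t)\}m(t)\lambda(t\mid Z)\,dt,$$

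where $\mu$ is nonrandom. This variable vanishes for cases but not for almost all controls, so $V_2\ne0$. Thus, if $\alpha_1<1$, the same data allow an error that is smaller by a power of $p$. If $\alpha_1>1$, the exponent in [11] cannot be improved with a random subcohort while $\tilde n\ge N_0$. A change of design still improves it if $\alpha_1<2+\alpha_0$.

Part (iii) requires the baseline at early ages, where censoring is not negligible. Once $\beta$ has been estimated, this can be done without controls. Fix $t<\tau$ and put $h=n^{-1/2}$. Let

$$s_k=(\tau-t)(1+h)^{k-k_*},\qquad u_k=\tau-s_k\qquad(0\le k\le k_*),$$

with $k_*$ chosen so that $s_0\asymp n^{-1/(2\alpha_0+1)}$. Start from $\check m_0=\hat m_{\mathbb R^d}(u_0;\hat\beta)$, computed with $\pi_i=\delta_i$. Given $\check m_k>0$, solve

$$\sum_{i:\ \delta_i=1,\ u_{k+1}<\tilde T_i\le u_k}\frac{\check m_k}{e^{-\hat\beta^\top Z_i}+y}=hs_k\sum_{i=1}^nI(\tilde T_i>u_k).\tag{5}$$

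If both sums are nonempty, exactly one root $\check y_k$ makes all denominators positive. Set $\check m_{k+1}=\check m_k-hs_k\check y_k$.

Let $\check m(t)$ be $\check m_{k_*}$ truncated to $[0,\bar\theta\tau]$, where $\bar\theta=\max_{\mathcal B\times\mathcal Z}e^{-b^\top z}$. If the recursion breaks down, set $\check m(t)=0$.

**Theorem 2.** *Assume A1–A3 and fix $t\in[0,\tau)$. For every $\mathcal B$-valued estimator $\hat\beta$, all large $n$ and all $P\in\mathcal U_n$,*

$$E|\check m(t)-m(t)|\lesssim E\|\hat\beta-\beta\|+n^{-1/2}.$$

The last theorem concerns the choice of tuning constants, the surrogate-stratified design proposed in [11], and the role of A3.

**Theorem 3.** *Assume A1 and A2, and let $n$ be large.*

*(i) Under A3, if $\mathcal Z$ is finite, the upper bounds for $R_{\rm srs}$ and $R_{\rm opt}$ are attained by procedures that use no knowledge of $P_*$ beyond $\mathcal B$.*

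*(ii) Under A3, suppose that a finite-valued surrogate $Z^*$ is recorded for everyone, and that its law given $(\tilde T,\delta,Z)$ is unrestricted in $\mathcal U_n$. Suppose that under $P_*$, for some $b_0>0$,*

$$\Pr(Z\in\cdot\mid\tilde T,\delta=0,Z^*)\ge b_0\Pr(Z\in\cdot\mid\tilde T,\delta=0).$$

*Then the lower bounds for $R_{\rm opt}$ remain valid. Those for $R_{\rm srs}$ hold for Bernoulli sampling with any probabilities $p(Z^*)\le p/b_0$.*

*(iii) Suppose, in place of A3, that $(\tau-t)c_*(t\mid z)$ extends to a continuous positive function on $[0,\tau]\times\mathcal Z$. Then $R_{\rm opt}\gtrsim\tilde n^{-1/2}$ whenever $\log^2n\le\tilde n\le n$.*

The inequality in (ii) holds, for example, for a misclassified binary covariate whose sensitivity and specificity are constants strictly between zero and one. The law $P_*$ in (iii) still satisfies C1–C4 of [11]. Some further assumption such as A3 is therefore needed for any improvement in order.

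## 3. Examples

The first simulation scenario of [11] has $m_*(t)=(\tau-t)/2$, exponential censoring, and covariate support $\{0,1\}\times[0,1]$. Conditions A1–A3 hold, and $\alpha(z)=2e^{-\beta_*^\top z}-1$. Table 1 gives the effective sample sizes for the three coefficient vectors used there. The variance in [11] corresponds to $np$ in every row.

**Table 1.** Effective sample sizes. The first row is exact up to constants. In the other rows Theorem 1(ii) applies, and the exponents are rounded.

| $\beta_*$ | $\alpha_0$ | $\alpha_1$ | $N_0$ | $M_{\rm srs}$ | $M_{\rm end}$ | $M_{\rm opt}$ |
|---|---|---|---|---|---|---|
| $(0,0)$ | $1$ | $1$ | $n^{2/3}$ | $np\log(e/p)$ | $np^{1/2}$ | $np^{1/3}$ |
| $(0.2,0.2)$ | $0.34$ | $0.64$ | $n^{0.76}$ | $np^{0.64}$ | $np^{0.48}$ | $np^{0.27}$ |
| $(0.5,-0.5)$ | $0.21$ | $1$ | $n^{2/3}$ | $np$ | $np^{0.82}$ | $np^{0.45}$ |

In the first row the lifetime is uniform. With $\tilde n\asymp\sqrt n$, the three effective sample sizes are $n^{2/3}$, $n^{3/4}$ and $n^{5/6}$. A random subcohort of this size adds nothing, in order, to the cases. End-point sampling does better, but it spends the budget too close to $\tau$. The optimal design covers a window of width $w\asymp n^{-1/6}$ and measures only a fraction of order $w$ of the controls in it.

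## 4. Concluding Remarks

Under A1–A3, a positive sampling fraction is not needed to estimate either component of model (1). The value of a control depends on when it was censored, and no sequential rule improves the exponent attained by one late stratum.

The budget counts controls only, so the results matter most when case covariates are already available or the subcohort was fixed at enrolment. The gains rely on follow-up reaching the endpoint and on (1) holding there. We have not determined sharp constants, logarithmic factors for continuous covariates with nonzero effects, or performance at moderate sample sizes.

## 5. Appendix

Rescale time so that $\tau=1$, and write $s=1-t$ and $\theta_i=\theta(Z_i)$. Take $\eta=0$ in the setting of Theorem 1(i). Otherwise fix an arbitrary $\eta\in(0,1/2)$.

Under A1–A3, uniformly on $\mathcal U_n$,

$$m(t)\asymp s,\qquad\theta+m'\asymp1,\qquad c\lesssim1,\qquad\lambda(t\mid z)=\frac{\alpha(z)+O(1/\log n)}s+O(1).$$

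Hence $H(t\mid z)=\Pr(\tilde T>t\mid Z=z)\asymp s^{\alpha(z)}$. This holds whenever $s$ exceeds a fixed negative power of $n$, and for all $s$ under $P_*$. In the same range, with the cells of Section 2,

$$s^{\alpha_0+\eta}\lesssim\bar H(t):=\Pr(\tilde T>t)\lesssim s^{\alpha_0},\qquad\Pr(\tilde T>t,Z\in B_j)\gtrsim s^{\alpha_1+\eta}.\tag{6}$$

We write $E_t$ for expectation over $Z$ given $\tilde T>t$.

### Proof of Theorem 1: upper bounds for $\beta$

**Step 1: stability of (3).** Fix a set $B$, put $Y(u)=I(\tilde T>u,Z\in B)$, and define

$$H(u)=EY(u),\qquad G(u)=E\{(1-\delta)Y(u)\},\qquad A(u)=E\{\theta(Z)Y(u)\}.$$

Let $\hat H,\hat G,\hat A$ be the corresponding averages $n^{-1}\sum_i\pi_i(\cdot)$, and write $\hat m(u)=\hat m_B(u;\beta)$. For a landmark $t=1-w$, put

$$\mathcal E=\sup_{u\ge t}\big(|\hat H-H|+|\hat G-G|+|\hat A-A|\big)(u),\qquad\Delta=\mathcal E/H(t).$$

We claim that

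$$|\hat m(u)-m(u)|\,H(u)\lesssim(1-u)\,\mathcal E\qquad(u\ge t).\tag{7}$$

In particular, $|\hat m(t)/m(t)-1|\lesssim\Delta$.

Write $T-u=\tilde T-u+(1-\delta)(T-C)$, and apply (1) at $u$ and at $C$. This gives the first identity below. The second is (3).

$$m(u)H(u)=\int_u^1A-\int_{(u,1]}m\,dG,\qquad\hat m(u)\hat H(u)=\int_u^1\hat A-\int_{(u,1]}\hat m\,d\hat G.\tag{8}$$

Backward induction gives $0\le\hat m(u)\le\bar\theta(1-u)$. Between observations, the slope of $\hat m$ is at least $-\bar\theta$. Almost surely there are no ties. At a case time a zero term leaves the average in (3), so $\hat m$ does not jump down. At a control time the departing term equals the average of the others, so there is no jump. Thus $\hat m(u)+\bar\theta u$ is nondecreasing, and the variation of $\hat m$ on $[u,1]$ is at most $2\bar\theta(1-u)$.

Subtracting the identities in (8) gives

$$(\hat m-m)H=\hat m(H-\hat H)+\int_u^1(\hat A-A)-\int_{(u,1]}\hat m\,d(\hat G-G)-\int_u^1(\hat m-m)\,dG.$$

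The first three terms are $O\{(1-u)\mathcal E\}$, the third after integration by parts. Since $c\lesssim1$, we have $|dG(v)|\lesssim H(v)\,dv$, and Gronwall's inequality proves (7). The same bound shows that $G(t)\lesssim wH(t)$.

**Step 2: inversion of (4).** By induction, $\hat m_{B_j}(u;b)$ is a linear combination of the terms $e^{-b^\top Z_i}$ with $Z_i\in B_j$. Its coefficients are nonnegative and free of $b$. Therefore $-\nabla L_j\in B_j$, and

$$L_j(\hat\beta)-L_j(\beta)=-(\hat\beta-\beta)^\top x_j\qquad\text{for some }x_j\in B_j.$$

By compactness and affine independence, $\max_j|v^\top(x_j-x_1)|\gtrsim\|v\|$ for all $v$, uniformly in these points. The minimizing property of $\hat\beta$ now gives

$$\|\hat\beta-\beta\|\lesssim\max_j\Big|\frac1K\sum_k\log\frac{\hat m_{B_j}(t_k;\beta)}{m(t_k)}\Big|.\tag{9}$$

For $K=1$ it follows that $\|\hat\beta-\beta\|\lesssim\sum_j\Delta_j$, where $\Delta_j$ refers to $B_j$. Indeed, (7) and (9) apply when this sum is small, and $\mathcal B$ is bounded otherwise.

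**Step 3: moments of $\Delta$.** For $k$ independent copies of a pair $(X,U)$,

$$E\sup_u\Big|\sum_{i\le k}\big[X_iI(U_i>u)-E\{XI(U>u)\}\big]\Big|^2\le16k\,EX^2.\tag{10}$$

To see this, symmetrize, order the $U_i$, and apply Doob's inequality. The bound also holds for sampling without replacement. This follows from Hoeffding's comparison: a convex function of a vector-valued sample sum has no larger mean without replacement than with it [17, Proposition A.1.9].

By (10), the unweighted cohort averages have mean square uniform error $O\{H(t)/n\}$. Now condition on the cohort, and sample $k$ of $J$ subjects from a frame containing all controls after $t$. The weights $J/k$ add a mean square error $O\{n^{-2}(J/k)J_B\}$, where $J_B$ counts the controls in $B$ after $t$. Note that $EJ_B\lesssim nwH(t)$.

In rule (b), $J/k=1/p$. In rule (d), $J/k\le1+J/\tilde n$ and $E(JJ_B)\le(1+EJ)EJ_B$, with $EJ\lesssim nw^{1+\alpha_0}$. Consequently

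$$E\Delta^2\lesssim\frac{1+w/p}{nH(t)}\quad\text{in (b)},\qquad E\Delta^2\lesssim\frac{1+w^{2+\alpha_0}/p}{nH(t)}\quad\text{in (d)}.\tag{11}$$

In rule (a), omitting the controls changes the three means by $O\{G(t)\}$. Hence

$$\Delta\le\Delta'+O(w),\qquad E\Delta'^2\lesssim\{nH(t)\}^{-1}.\tag{12}$$

In rule (c), choose the constant so that the expected number of controls after $t$ is at most $\tilde n/2$. Except with probability $e^{-\tilde n/6}$, all of them are measured. The estimator then equals its full-cohort version, for which $E\Delta^2\lesssim\{nH(t)\}^{-1}$. The exceptional probability is negligible, because $M_{\rm end}>N_0$ implies $\tilde n\ge nw_n^{1+\alpha_0}\ge w_n^{-1}$.

Inserting (6) and the stated widths gives

$$E\|\hat\beta-\beta\|\lesssim w^{-\eta/2}N_D^{-1/2},$$

apart from the logarithm in $M_{\rm srs}$ at $\alpha_1=1$. Every width used satisfies $w\gtrsim\bar p^{\,\max(1,1/\alpha_1)}$. For rule (a), this follows from $nw_n^{\alpha_1}=N_0\ge M_D\ge np^{\max(1,\alpha_1)}$.

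Since $\eta$ is arbitrary, and a power of $1/\bar p$ absorbs the logarithm, the upper bound in (ii) follows. So does the upper bound in (i), except in the case treated next.

**Step 4: the logarithm.** Let $\eta=0$, $\alpha_1=1$ and $M_{\rm srs}\gtrsim N_0$. The widths satisfy $w_k\asymp2^{-k}\gtrsim p$. Also $K\asymp\log(e/p)$ and $K^3\lesssim\tilde n$. Fix a cell and put

$$\zeta_{ik}=\frac{Y_i(t_k)\{(\tilde T_i-t_k)\theta_i+(1-\delta_i)m(\tilde T_i)-m(t_k)\}}{m(t_k)H(t_k)}.$$

By (8), $E\zeta_{ik}=0$. Moreover $|\zeta_{ik}|\lesssim Y_i(t_k)/H(t_k)$. Conditioning on the cohort as in Step 3, and using $H(t_k)\gtrsim w_k$, we get

$$E\Big(\frac1n\sum_i\pi_i\sum_k\zeta_{ik}\Big)^2\lesssim\frac1n\sum_{k\le l}\frac{1+w_l/p}{H(t_k)}\lesssim\frac1{\tilde n}\sum_{k\le l}\frac{w_l}{w_k}\lesssim\frac K{\tilde n}.\tag{13}$$

At $t=t_k$, the second identity in (8) gives

$$\rho_k:=\frac{\hat m(t)}{m(t)}-1-\frac1n\sum_i\pi_i\zeta_{ik}=\frac{(\hat m-m)(t)\,(H-\hat H)(t)-\int_{(t,1]}(\hat m-m)\,d\hat G}{m(t)H(t)}.$$

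We have $\sup_{u\ge t}|\hat m-m|\lesssim\mathcal E+1/n$. This follows from (6) and (7) when $1-u\ge1/n$, and from $\hat m,m\lesssim1-u$ otherwise. Also $\hat G(t)\lesssim w_kH(t)+\mathcal E$. Therefore

$$|\rho_k|\lesssim(\mathcal E+1/n)\Big\{1+\frac{\mathcal E}{w_kH(t_k)}\Big\}.$$

By (11), $E\mathcal E^2\lesssim w_kH(t_k)/\tilde n$. It follows that

$$E|\rho_k|\lesssim(w_k/\tilde n)^{1/2}+1/\tilde n,\qquad E\Delta^2\lesssim1/\tilde n.$$

All the ratios in (9) thus lie in $[1/2,3/2]$, except with probability $O(K/\tilde n)$. Expanding their logarithms to first order and using (13) gives

$$E\|\hat\beta-\beta\|\lesssim(K\tilde n)^{-1/2}+K^{-1}\tilde n^{-1/2}+K/\tilde n\lesssim(K\tilde n)^{-1/2}.$$

This completes the upper bounds for $\beta$.

### Proof of Theorem 1: lower bounds

Here unmarked quantities refer to $P_*$. Fix $0<w\le1$ and put $t_0=1-w$. Let

$$0<\varepsilon\le\varepsilon_0\min(w,1/\log n),$$

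where $\varepsilon_0$ is a small constant. No constant below depends on $w$ or $\varepsilon$.

By the definition of $\alpha_1$, the set $\{z\in\mathcal Z:\alpha(z)<\alpha_1\}$ lies in a hyperplane. Choose $\ell(z)=a+v^\top z$, with $v\ne0$, that vanishes on this set and satisfies $|\ell|\le1$ on $\mathcal Z$. Then $\int\ell^2H(t\mid z)\,dQ\lesssim s^{\alpha_1}$. By (6),

$$E_t\ell^2\lesssim s^\gamma,\qquad\gamma=\max(0,\alpha_1-\alpha_0-\eta).\tag{14}$$

**Step 5: a new baseline.** Put $g(t,z)=\theta(z)+m'(t)\asymp1$. For $|r|\le2\varepsilon$ and $|q|\le4\bar\theta\varepsilon$, define

$$x=\theta(e^{\varepsilon\ell-r}-1)+q,\qquad F(t,r,q)=E_t\frac x{g+x}.$$

On this range $\partial_qF\asymp1$ and $-\partial_rF\asymp1$. At both ends of the range of $q$, the function $F$ has the sign of $q$. Hence $F=0$ defines a $C^1$ function $q=\Phi(t,r)$ with $\partial_r\Phi\asymp1$.

Since $F(t,\varepsilon,0)\le0\le F(t,-\varepsilon,0)$, the function $\Phi(t,\cdot)$ has a unique zero $r_0(t)\in[-\varepsilon,\varepsilon]$. By (14),

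$$|r_0(t)|\lesssim|F(t,0,0)|\lesssim\varepsilon s^{\gamma/2}.$$

Set $r(t)=r_0(t_0)$ on $[t_0,1]$, and solve

$$m(t)r'(t)=\Phi\{t,r(t)\}$$

backwards from $t_0$. Along the solution, $r'=k(t)(r-r_0)$ with $k(t)\asymp1/s$. Therefore

$$r(t)=r_0(t_0)e^{-\int_t^{t_0}k}+\int_t^{t_0}k(u)e^{-\int_t^uk}\,r_0(u)\,du.$$

This is an average of values of $r_0$ on $[t,t_0]$. The solution thus stays in $[-\varepsilon,\varepsilon]$ and exists down to $t=0$. Since $r'(t_0)=0$, it belongs to $C^1[0,1]$.

From now on put $q=mr'$ and evaluate $x$ along this solution. The averaging formula gives

$$|r|+|q|\lesssim\varepsilon s^{\gamma/2}\qquad\text{on }[0,t_0].$$

Because $\partial_t\log H(t\mid z)=O(1/s)$ and $m''$ is bounded, we have $|\partial_tF|\lesssim s^{-1}E_t|x|$. Differentiating $F\{t,r(t),q(t)\}=0$ then gives $s|q'|\lesssim\varepsilon s^{\gamma/2}$. With $\psi=g/(g+x)$, we conclude that on $[0,t_0]$,

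$$E_t\psi=1,\qquad|x|+|\psi-1|+s|\partial_t\psi|\lesssim\varepsilon(|\ell|+s^{\gamma/2}).\tag{15}$$

**Step 6: the alternative law.** Define $P_\varepsilon$ by

$$\beta_\varepsilon=\beta-\varepsilon v,\qquad m_\varepsilon=me^{r-\varepsilon a},\qquad dQ_\varepsilon=\psi(0,\cdot)\,dQ.$$

By (2), its failure hazard is $\lambda_\varepsilon=(g+x)/m=\lambda/\psi$. Let its censoring hazard be

$$c_\varepsilon=c+\lambda-\lambda_\varepsilon-\partial_t\log\psi\quad(t\le t_0),\qquad c_\varepsilon=c\quad(t>t_0).$$

By (15), $Q_\varepsilon$ is a probability measure, and

$$|c_\varepsilon-c|\lesssim\varepsilon(|\ell|+s^{\gamma/2})/s\lesssim\varepsilon_0\qquad(t\le t_0).\tag{16}$$

Thus $c/2\le c_\varepsilon\le2c$ for small $\varepsilon_0$. Also $m_\varepsilon'=e^{r-\varepsilon a}(m'+q)=m'+O(\varepsilon)$. It follows that $P_\varepsilon\in\mathcal U_n$, with

$$\|\beta_\varepsilon-\beta\|=\varepsilon\|v\|,\qquad m_\varepsilon(t\mid z)=m(t\mid z)e^{r(t)-\varepsilon\ell(z)}.\tag{17}$$

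For $t\le t_0$, the choice of $c_\varepsilon$ gives

$$P_\varepsilon(\tilde T>t,Z\in dz)=\psi(t,z)H(t\mid z)\,Q(dz).$$

Since $\lambda_\varepsilon\psi=\lambda$, the joint density of case times and case covariates is unchanged on $[0,t_0]$. Since $E_t\psi=1$, the law of $\tilde T$ is unchanged there too. Hence $(\tilde T,\delta,\delta Z)$ has the same law under $P_*$ and $P_\varepsilon$ on the event $\{\tilde T\le t_0\}$.

**Step 7: divergence under any design.** Reveal, free of charge, the covariates of all subjects with $\tilde T_i>t_0$. This event has probability $\bar H(t_0)$ under both laws. Given the event, the covariate contributes a Kullback–Leibler divergence of order at most $E_{t_0}(\psi-1)^2\lesssim\varepsilon^2w^\gamma$.

After $t_0$ the censoring hazards agree and $x(t,z)=x(t_0,z)$. Given $Z$ and $\tilde T>t_0$, the outcome contributes

$$E\int_{t_0}^{\tilde T}\lambda\Big(\frac{\lambda_\varepsilon}\lambda-1-\log\frac{\lambda_\varepsilon}\lambda\Big)dt\lesssim x(t_0,Z)^2,$$

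because the conditional mean of $\int_{t_0}^{\tilde T}\lambda\,dt$ is a probability. The free data therefore have total divergence $O\{n\bar H(t_0)\varepsilon^2w^\gamma\}$.

Let $\nu_t$ be the law of $Z$ given $\tilde T=t\le t_0$ and $\delta=0$. It is comparable to the law defining $E_t$. Under $P_\varepsilon$ it becomes $\nu_{t,\varepsilon}$, with $d\nu_{t,\varepsilon}/d\nu_t=\psi c_\varepsilon/c$. By (14)–(16), this ratio is $1+O(\varepsilon_0)$, and

$$\mathrm{KL}(\nu_t,\nu_{t,\varepsilon})\lesssim\int(\psi c_\varepsilon/c-1)^2\,d\nu_t\lesssim\varepsilon^2s^{\gamma-2}.\tag{18}$$

Given the free data, the remaining covariates are independent. The selection rule uses only observed data and is the same under both laws. The chain rule thus bounds the divergence of the whole experiment by

$$\mathrm{KL}\lesssim\varepsilon^2(nw^{\alpha_1-\eta}+\Gamma),\qquad\Gamma=E\sum_{\substack{i\text{ a measured control}\\ \tilde T_i\le t_0}}(1-\tilde T_i)^{\gamma-2}.\tag{19}$$

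Here we used (6) and $\alpha_0+\gamma\ge\alpha_1-\eta$.

**Step 8: choice of $w$.** For a random subcohort, take $w=\max(w_n,p)$. Then $nw^{\alpha_1}\le N_{\rm srs}$, and

$$\Gamma\lesssim w^{-\eta}\,np\int_w^1s^{\alpha_1-2}ds\lesssim w^{-\eta}N_{\rm srs}.$$

For an arbitrary design, take $w=\max\{w_n,p^{1/(2+\alpha_0)}\}$. Then $nw^{\alpha_1}\le N_{\rm opt}$, and

$$\Gamma\le w^{-\eta}\,np\max(1,w^{\alpha_1-\alpha_0-2})\le w^{-\eta}N_{\rm opt}.$$

For end-point sampling, take

$$w=\min\big[1,\max\{w_n,\,A_0p^{1/(1+\alpha_0+\eta)}\}\big],$$

where $A_0$ is a large constant. Then $nw^{\alpha_1}\lesssim\bar p^{\,-\alpha_1\eta}N_{\rm end}$. If $w=1$, then $\Gamma=0$. Otherwise, the number of controls after $t_0$ is binomial with mean $\gtrsim nw^{1+\alpha_0+\eta}$. This mean is at least $2\tilde n$, and is also $\gtrsim w_n^{-1/2}$. By Chernoff's bound, the chance of measuring any control before $t_0$ is smaller than every power of $1/n$. The sum in (19) is at most $nw_n^{-2}$, so $\Gamma\lesssim1$.

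In all three cases $w\ge\bar p$, and therefore $\mathrm{KL}\lesssim\varepsilon^2\bar p^{\,-(1+\alpha_1)\eta}N_D$. Choose

$$\varepsilon=\varepsilon_0\,\bar p^{\,(1+\alpha_1)\eta/2}N_D^{-1/2}.$$

This is admissible, because $N_D^{-1/2}\le w_n\le\min(w,1/\log n)$. For small $\varepsilon_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The risks of any estimator under the two laws then sum to at least half the distance between the two targets. By (17), and since $\eta$ is arbitrary, this proves the lower bounds in (i) and (ii).

For (iii), note that $\ell$ is not constant on $\mathcal Z$. Hence (17) gives $\sup_z|m_\varepsilon(t\mid z)-m(t\mid z)|\gtrsim\varepsilon$ for fixed $t<1$, and the same lower bounds follow. The upper bounds follow from Theorem 2, applied to $\check m(t)\exp(\hat\beta^\top z)$. ∎

### Proof of Theorem 2

Use (6) with $\eta=1/4$. Put

$$\rho=\|\hat\beta-\beta\|,\qquad\mu_k=m(u_k),\qquad H_k=\bar H(u_k),\qquad e_k=\check m_k/\mu_k-1.$$

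Let $y_k$ be the average of $m'$ over $I_k=(u_{k+1},u_k]$, so that $\mu_{k+1}=\mu_k-hs_ky_k$. For $j=1,2$, define

$$W_{kj}=\frac{\mu_k}{nhs_kH_k}\sum_i\frac{\delta_iI(\tilde T_i\in I_k)}{(\theta_i+y_k)^j},\qquad U_{kj}=W_{kj}-EW_{kj}.$$

Also put $U_{k0}=(nH_k)^{-1}\sum_iI(\tilde T_i>u_k)-1$.

On $I_k$, the ratio $H(u\mid z)/m(u)$ varies by a factor $1+O(h)$. By (2),

$$EW_{k1}=1+O(h),\qquad EW_{k2}=a_k^{-1}+O(h),\qquad a_k^{-1}:=E_{u_k}(\theta+y_k)^{-1}\asymp1.$$

The variances satisfy $EU_{k0}^2\le(nH_k)^{-1}$ and $EU_{kj}^2\lesssim(nhH_k)^{-1}$.

For a small constant $\epsilon$, let $\mathcal G$ be the event that $\rho$, $|e_0|$ and all $|U_{kj}|$ are at most $\epsilon$. We have $nhH_k\gtrsim s_0^{-1/4}$, which is a positive power of $n$. Apply Bernstein's inequality to the $U_{kj}$, Markov's inequality to $\rho$, and (7) and (12) to $e_0$. This gives

$$\Pr(\mathcal G^c)\lesssim E\rho+n^{-1/2}.\tag{20}$$

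On $\mathcal G$, and for small $|y-y_k|$, equation (5) reads

$$(1+e_k)\big[W_{k1}-W_{k2}(y-y_k)+O\{\rho+(y-y_k)^2\}\big]=1+U_{k0}.$$

Its left side decreases in $y$. While $|e_k|$ is small, the root is therefore within $O(|e_k|+|U_{k0}|+|U_{k1}|+\rho+h)$ of $y_k$. Substituting this back gives

$$\check y_k-y_k=a_k(e_k+U_{k1})+O(e_k^2+\chi_k),\qquad\chi_k=\rho+h+|U_{k0}|+U_{k1}^2+U_{k2}^2.$$

With $b_k=(a_k-y_k)s_k/\mu_k$ and $g_k=a_ks_k/\mu_k$, the update of $\check m_k$ becomes

$$e_{k+1}=(1-hb_k)e_k-hg_kU_{k1}+h\,O(e_k^2+\chi_k).\tag{21}$$

Both $b_k$ and $g_k$ are nonrandom and bounded. Since $a_k-y_k\ge\min_z\theta(z)$, we have $b_k\gtrsim1$. By the definition of $\alpha_0$, we also have $b_k\ge\alpha_0+3/4$ when $s_k$ is below a fixed constant.

Let $\bar e_k$ solve (21) without its remainder, starting from $\bar e_0=0$. Choose a large constant $A_1$, and then a small $\epsilon\le A_1^{-2}$. Induction in (21) gives $|e_k|,|\bar e_k|\le A_1\epsilon$ on $\mathcal G$. In particular, the recursion never breaks down on $\mathcal G$.

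The difference $f_k=|e_k-\bar e_k|$ satisfies

$$f_{k+1}\le(1-hb_k')f_k+h\,O(\bar e_k^2+\chi_k),$$

where $b_k'$ is $b_k$ minus a fixed multiple of $A_1\epsilon$. For small $\epsilon$, the bounds on $b_k$ imply

$$\prod_{l<j<k}(1-hb_j)\le\prod_{l<j<k}(1-hb_j')\lesssim(s_l/s_k)^{\alpha_0+1/2}.\tag{22}$$

Each subject contributes to at most one of the sums $W_{l1}$. Hence (22) gives

$$E\bar e_k^2\lesssim h^2\sum_{l<k}\frac{(s_l/s_k)^{2\alpha_0+1}}{nhH_l}\lesssim n^{-1}s_k^{-\alpha_0-1/4}.$$

Also $E\chi_k\lesssim E\rho+n^{-1/2}s_k^{-\alpha_0-1/4}$. Using (22) again, with $s_{k_*}=1-t$ fixed,

$$E(f_{k_*};\mathcal G)\lesssim s_0^{\alpha_0+1/2}+h\sum_ks_k^{\alpha_0+1/2}\big(E\rho+n^{-1/2}s_k^{-\alpha_0-1/4}\big)\lesssim E\rho+n^{-1/2}.$$

Finally, $E|\bar e_{k_*}|\lesssim n^{-1/2}$, and $\check m(t)$ is bounded. Together with (20), this proves the theorem. ∎

### Proof of Theorem 3

**(i)** Let $\hat\tau=\max_i\tilde T_i$. Let $x_z$ be the $\lceil\sqrt n\rceil$-th largest case time among subjects with covariate $z$. The number of such cases after $\tau-s$ is binomial with mean $\asymp ns^{\alpha(z)}$. Hence, except with probability $O(1/n)$, every $z\in\mathcal Z$ is seen, and

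$$\tau-x_z\asymp n^{-1/\{2\alpha(z)\}},\qquad 0\le\tau-\hat\tau\lesssim(\log n/n)^{1/\alpha_0}.$$

On this event, $\hat\alpha(z)=-\log n/\{2\log(\hat\tau-x_z)\}$ equals $\alpha(z)+O(1/\log n)$.

Round each $\hat\alpha(z)$ to a multiple of $1/\log n$. From the rounded values compute $\hat\alpha_0$, $\hat\alpha_1$ and a minimizing set of one-point cells. Replace $\hat\alpha_1$ by $1$ if it lies within $(\log n)^{-1/2}$ of $1$. Round $\hat\tau$ down to a multiple of $n^{-1/(2+\hat\alpha_1)}/\log n$. Apply rules (a), (b) and (d) with these values, and return any point of $\mathcal B$ if they are undefined.

For large $n$, on the event above, the cells attain $\alpha_1$, and $\hat\alpha_1-1$ has the same sign as $\alpha_1-1$. Errors of order $1/\log n$ in the exponents change the widths, $N_0$ and $M_D$ by bounded factors. Every width used is $\gtrsim w_n/\log n$, so the error in $\hat\tau$ also changes it by a bounded factor. Steps 1–4 are unaffected by such changes.

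On this event, the rounded tuning values range over a nonrandom set of bounded size. The risk is at most the sum of the risks of the corresponding fixed procedures, plus $O(1/n)$. Each of these risks is $O(N_D^{-1/2})$.

**(ii)** Extend $P_\varepsilon$ as follows. For cases, and for subjects with $\tilde T>t_0$, keep the law of $Z^*$ given $(\tilde T,\delta,Z)$. For a control at time $t\le t_0$, keep the law of $Z^*$ given $(\tilde T,\delta)$. Replace the conditional covariate law $\nu_{t,z^*}$ of such a control by

$$\nu_{t,z^*}+\nu_{t,\varepsilon}-\nu_t.$$

Since $\nu_{t,z^*}\ge b_0\nu_t$, this is a probability measure whose likelihood ratio to $\nu_{t,z^*}$ is $1+O(\varepsilon_0/b_0)$. Its average over $z^*$ is $\nu_{t,\varepsilon}$, as required.

The divergence of the free data, now including $Z^*$, is unchanged. The bound (18) grows by a factor of order at most $1/b_0$. Thus (19) still holds. Under the stated Bernoulli sampling, $\Gamma$ is at most $1/b_0$ times its value for a random subcohort. Step 8 gives both claims.

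**(iii)** Repeat Steps 5–7 with $\gamma=0$ and any nonconstant affine $\ell$ bounded by one. Step 5 used the censoring hazard only through its continuity and the bound $\lambda+c=O(1/s)$. Both still hold.

Now $c\asymp1/s$, so the first bound in (16) gives $|c_\varepsilon/c-1|\lesssim\varepsilon$, with no restriction on $w$. Each measured control therefore contributes divergence $O(\varepsilon^2)$.

Choose $w$ so small that $n\bar H(t_0)\le1$, and take $\varepsilon=\varepsilon_0\tilde n^{-1/2}$. Then $\varepsilon\le\varepsilon_0/\log n$, so $P_\varepsilon\in\mathcal U_n$. The total divergence is $O(\varepsilon_0^2)$ under every design, and the two-point argument of Step 8 applies. ∎

## References

[1] Oakes, D. and Dasu, T. (1990). A note on residual life. *Biometrika* 77, 409–410.

[2] Maguluri, G. and Zhang, C.-H. (1994). Estimation in the mean residual life regression model. *J. Roy. Statist. Soc. B* 56, 477–489.

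[3] Oakes, D. and Dasu, T. (2003). Inference for the proportional mean residual life model. In *Crossing Boundaries: Statistical Essays in Honor of Jack Hall*. Institute of Mathematical Statistics.

[4] Chen, Y. Q., Jewell, N. P., Lei, X. and Cheng, S. C. (2005). Semiparametric estimation of proportional mean residual life model in presence of censoring. *Biometrics* 61, 170–178.

[5] Chen, Y. Q. and Cheng, S. (2005). Semiparametric regression analysis of mean residual life with censored survival data. *Biometrika* 92, 19–29.

[6] Prentice, R. L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. *Biometrika* 73, 1–11.

[7] Borgan, Ø., Langholz, B., Samuelsen, S. O., Goldstein, L. and Pogoda, J. (2000). Exposure stratified case-cohort designs. *Lifetime Data Anal.* 6, 39–58.

[8] Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* 32, 723–753.

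[9] Yao, Y., Yu, W. and Chen, K. (2017). End-point sampling. *Statist. Sinica* 27, 415–435.

[10] Tao, R., Zeng, D. and Lin, D. Y. (2020). Optimal designs of two-phase studies. *J. Amer. Statist. Assoc.* 115, 1946–1959.

[11] Ma, H., Shi, J. and Zhou, Y. (2017). Proportional mean residual life model with censored survival data under case-cohort design. arXiv:1708.01634.

[12] Jin, P., Zeleniuch-Jacquotte, A. and Liu, M. (2020). Generalized mean residual life models for case-cohort and nested case-control studies. *Lifetime Data Anal.* doi:10.1007/s10985-020-09499-w.

[13] Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32, 189–218.

[14] Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Rev. Econom. Stud.* 65, 497–517.

[15] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

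[16] Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* 4, 831–853.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
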